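\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}
\title{\bf\large On the Inverse Flow Matching Problem\\When Only the Source and the Velocity Field Are Given}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distillation of flow matching (FM) models rests on the premise that the source distribution and the velocity field determine the target distribution. This paper shows that the premise is false: in every dimension, a single velocity field is an exact FM field between all pairs of continuous densities with finite first moments. In dimension at least four, it fails even for plans with densities, one of them arbitrarily close to the independent plan. Uniqueness is proved under square-integrability assumptions that involve no smoothness, and on the line the exponent $2$ is sharp.
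\end{abstract}

We ask what can be recovered from the source distribution and the velocity field of flow matching (FM~\cite{liu}). Our main result is that, in general, not even the target can be recovered (Theorems~\ref{t-universal} and~\ref{t-density}). Theorems~\ref{t-line} and~\ref{t-L2} give conditions under which it can. All distributions below have finite first moments.

We first fix notation for the \underline{\textbf{forward problem}}. A pair $\gamma=(x_0,x_1)\in\R^{2D}$ is viewed as the line $\gamma_t=(1-t)x_0+tx_1$ with velocity $\dot\gamma=x_1-x_0$. Let $\Pi(p_0,p_1)$ be the set of plans with marginals $p_0,p_1$. For a plan $\pi$, let $p^\pi_t$ and $j^\pi_t$ be the images of $\pi$ and $\dot\gamma\,\pi$ under $\gamma\mapsto\gamma_t$. The FM field and the continuity equation are
$$v^\pi_t(x)=\frac{dj^\pi_t}{dp^\pi_t}(x)=\E_\pi[\dot\gamma\mid\gamma_t=x],\qquad \partial_tp^\pi_t+\Div j^\pi_t=0 .$$
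The same notation is used for other finite measures and for their densities. We say that $\pi$ has an \emph{absolutely continuous path} if $p^\pi_t$ has a density for a.e.\ $t$. In that case $J^\pi=(p^\pi,j^\pi)$ is an integrable function on $S=(0,1)\times\R^D$.

The \underline{\textbf{inverse problem}}, as posed by Korotin and Pammer~\cite{kp}, is to recover $\pi$ from $v^\pi$ and the whole path $\{p^\pi_t\}$. They proved that for $D=1$ and marginals with an exponential moment the path determines the plan, and that a Gaussian plan is unique among Gaussian solutions. Zhang and Zheng~\cite{zz} showed that for $D\ge2$ different plans can share the path and the field, and settled the cases of nondegenerate Gaussian and of discrete endpoints. That ambiguity does not affect the generated distribution, since $p_1$ is part of the data.

In distillation~\cite{huang,gushchin,kornilov}, the path is not given. A student plan $\pi'$ with source $p_0$ is fitted to a teacher plan $\pi$ through a loss of the form
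\begin{equation}\label{loss}
\int_0^1\!\!\int|v^{\pi'}_t-v^\pi_t|^2\,dp^{\pi'}_t\,dt,
\end{equation}
and, as remarked in~\cite{kp}, the continuity equation is expected to supply the path. This is correct for Lipschitz fields, see, e.g.,~\cite[Theorem~4.1]{zhao}. Hertrich, Chambolle and Delon~\cite{hcd} give a smoothness condition on $\pi$ under which the sampling ODE is uniquely solvable, and a plan for which it is not. General rough fields are known to admit several solutions of the continuity equation~\cite{depauw,ms}. Those examples do not decide our question, because here \emph{both} solutions, together with their fluxes, must be superpositions of straight lines. We begin with $D=1$.

\begin{theorem}[On Uniqueness and Stability on the Line]\label{t-line}
Let $D=1$, and let $\pi,\pi'$ have the same source and absolutely continuous paths, with distribution functions $F_t,F'_t$. Suppose that either {\rm(a)} $\pi$ has a density on $\R^2$, or {\rm(b)} $J^\pi,J^{\pi'}\in L^2(S)$. Then
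$$\sup_{t,x}|F_t(x)-F'_t(x)|^2\le6\int_S|v^\pi-v^{\pi'}|\,p^\pi p^{\pi'}.$$
In particular, if \eqref{loss} vanishes, then $p^\pi_t=p^{\pi'}_t$ for all $t\in[0,1]$.
\end{theorem}

\begin{proof}
Write $J=(p,j)$, $J'=(p',j')$ and $J\wedge J'=pj'-p'j=pp'(v^{\pi'}-v^\pi)$. Adding the same independent $\mathcal N(0,\eps^2)$ variable to both endpoints mollifies everything in $x$. For the mollified quantities put $H=F-F'$. Then $\partial_tH=j'-j$, $\partial_xH=p-p'$, and integration by parts gives
$$\frac d{dt}\int H^2p\,dx=2\int H\,(J\wedge J')\,dx .$$
If $H(t,x)=h>0$, then $F_t(x)\ge h$ and $H(t,y)\ge h-(F_t(x)-F_t(y))$ for $y\le x$, so $\int H^2p\,dx\ge h^3/3$. Negative values are symmetric. As $H(0,\cdot)=0$, we get $\sup H^2\le6\|J_\eps\wedge J'_\eps\|_{L^1(S)}$. It remains to show that $J_\eps\wedge J'_\eps\to J\wedge J'$ in $L^1(S)$.

In case (b) this follows from the Cauchy--Schwarz inequality. In case (a), write a signed density $f$ as a function of $(x_0,w)$, $w=x_1-x_0$. Then
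$$\|J^f\wedge J'\|_{1}\le\iint\!\!\int_0^1|\dot\gamma-w|\,\big|f(\gamma_0+t(\dot\gamma-w),w)\big|\,dt\,dw\,d\pi'(\gamma)\le\|f\|_1,$$
and the same bound holds after mollification. So it suffices to consider $f\in C_c$. Then $J^f_\eps\to J^f$ uniformly, while $J'_\eps\to J'$ in $L^1$.
\end{proof}

Under exponential moments, \cite[Theorem~1]{kp} now gives $\pi=\pi'$. Case (b) is a form of the classical Jacobian identity for $W^{1,2}$ maps of the plane; for a related result with bounded densities see~\cite{gusev}. Case (a) uses that the lines are straight.

One might expect to need neither assumption. On the line, two populations that pass through each other seemingly have to meet. The next theorem shows that they need not meet on any set of positive area. The exponent matches that of Hencl's planar homeomorphisms with zero Jacobian~\cite{hencl}.

\begin{theorem}[On Plans with Disjoint Paths]\label{t-disjoint}
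Let $D=1$ and $1<r<2$. Let $a_i,b_i$, $i\ge1$, be bounded compactly supported probability densities. There are $\pi_i\in\Pi(a_i,b_i)$ with $p^{\pi_i}\in L^r(S)$ such that the sets $E_i=\{p^{\pi_i}>0\}$ are pairwise disjoint up to null sets. Moreover, $\bigcup_iE_i$ contains almost every point that lies in infinitely many of the sets $\{p^{a_i\otimes b_i}>0\}$.
\end{theorem}

\begin{proof}
We repeatedly concentrate each population on a Besicovitch set wherever it is not the densest one. Step~1 adapts the digit construction of such sets~\cite{sawyer,wolff} and C\'ordoba's $L^2$ estimate~\cite{cordoba}.

\step{Step 1: a building block.} Let $q>0$ be continuous on $[0,1]$. We construct probability measures $\beta_n$ on $[-3,3]^2$ whose paths have bounded densities $g_n(t,\cdot)$ such that, for $t\in(0,1)$ and continuous $\phi\ge0$,
\begin{equation}\label{block}
\begin{gathered}
\limsup_n\, n\,|\{g_n(t,\cdot)>0\}|\le\frac1{q(t)},\qquad \|g_n(0,\cdot)\|_2^2+\|g_n(1,\cdot)\|_2^2=o(n),\\
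\limsup_n\frac1n\int_0^1\phi(t)\|g_n(t,\cdot)\|_2^2\,dt\le4\int_0^1\phi q .
\end{gathered}
\end{equation}
Define $t_j$ by $\int_0^{t_j}q=j/(2n)$ for $0\le j\le m=\lfloor2n\int_0^1q\rfloor$. For $t\in\R$ put
$$Z_t=\ell_\xi(t)+2^{-m}U,\qquad\ell_\xi(t)=\sum_{j=1}^m(t-t_j)2^{-j}\xi_j,$$
with $\xi\in\{0,1\}^m$ and $U\in[0,1]$ uniform and independent. Let $g(t,\cdot)$ be the density of $Z_t$. For $t\in[t_j,t_{j+1})$, fixing $\xi_1,\dots,\xi_j$ shows that its support has measure at most
$$\sum_{l=1}^{m-j}(t_{j+l}-t_j)2^{-l}+2^{j-m}=\frac{1+o(1)}{nq(t)},$$
locally uniformly in $(0,1)$. Next,
$$\|g(t,\cdot)\|_2^2=1+\sum_{\xi\ne\xi'}\big(2^{-m}-|\ell_\xi(t)-\ell_{\xi'}(t)|\big)_+ .$$
If $\xi,\xi'$ first differ at place $j$, their slopes differ by $l2^{-m}$ with $1\le l<2^{m-j+1}$. There are at most $2^jl$ such ordered pairs, and the term of each has integral $2^{-m}/l$ over $t\in\R$. So each $j$ contributes at most $2$ to the integral. The pairs with $l\le n^{-1/2}2^{m-j}$ or $2^{m-j}<n$ contribute $O(\sqrt n)$ in total. For the other pairs, $|\ell_\xi(t_j)-\ell_{\xi'}(t_j)|+2^{-m}\le C2^{-j}/n$, so their terms vanish unless $|t-t_j|\le Cn^{-1/2}$. Hence, for $0\le\phi\in C_c(\R)$,
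$$\limsup_n\frac1n\int_\R\phi(t)\|g(t,\cdot)\|_2^2\,dt\le\lim_n\frac2n\sum_j\phi(t_j)=4\int_0^1\phi q .$$
Taking $\phi$ supported outside $[0,1]$, we find times $s_n\to0$ and $s'_n\to1$ at which $\|g\|_2^2=o(n)$. Then $\beta_n=\text{Law}(Z_{s_n},Z_{s'_n})$ satisfies \eqref{block}.

\step{Step 2: concentration at a prescribed height.} Call a finite measure on $\R^2$ \emph{admissible} if it has compact support, bounded marginal densities and a path in $L^2(S)$. Let $\mu\ne0$ be admissible, $\rho=p^\mu$, and let $K>0$ be continuous on $\bar S$. We construct random admissible $\mu_n$, supported in a fixed compact set, whose paths $\rho_n$ satisfy:
\begin{itemize}
\item[(i)] $\E\rho_n\to\rho$ in $L^2(S)$, and $\E\|p^{\mu_n}_t-p^\mu_t\|_1\to0$ for $t=0,1$;
\item[(ii)] $(\Prob(\rho_n>0)-\rho/K)_+\to0$ in $L^1(S)$;
\item[(iii)] $\sup_n\E\|\rho_n\|_2^2<\infty$, and $\limsup_n\E\int_B|\rho_n-\rho|^r\le10\int_B\rho K^{r-1}$ for all Borel $B\subset S$.
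\end{itemize}
Split $\supp\mu$ into finitely many Borel cells $A$, each with a continuous function $q_A$ such that $K(t,\gamma_t)\le q_A(t)\le2K(t,\gamma_t)$ for $\gamma\in A$. Let $\rho_A$ be the path of $\mu|_A$, and let $\beta_{A,n},g_{A,n}$ be given by Step~1 for $q_A$. Write $|\mu|$ for the total mass and put $h=|\mu|/n$. Draw $n^2$ independent lines from $\mu/|\mu|$. For each drawn $\gamma\in A$, take the image of $|\mu|n^{-2}\beta_{A,n}$ under $z\mapsto\gamma+hz$, and let $\mu_n$ be the sum of these images. At a.e.\ $(t,x)$,
\begin{align*}
\E\rho_n&=\sum\nolimits_A\int\rho_A(t,x-hy)\,g_{A,n}(t,y)\,dy,\\
\Prob(\rho_n>0)&\le n\sum\nolimits_A\int\rho_A(t,x-hy)\,\mathbf 1\{g_{A,n}(t,y)>0\}\,dy,\\
\Var\rho_n&\le\frac1n\sum\nolimits_A\int\rho_A(t,x-hy)\,g_{A,n}(t,y)^2\,dy,
\end{align*}
and the same holds at $t=0,1$. Continuity of translations and \eqref{block} give (i). They also give (ii) in $L^1(\R)$ for a.e.\ fixed $t$, hence in $L^1(S)$ by bounded convergence. For continuous $\phi\ge0$ on $\bar S$, the third line and \eqref{block} give
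$$\limsup_n\int_S\phi\Var\rho_n\le4\sum\nolimits_A\int_A\int_0^1\phi(t,\gamma_t)q_A(t)\,dt\,d\mu\le8\int_S\phi K\rho .$$
Since $|y|^r\le K^{r-1}|y|+K^{r-2}y^2$, we obtain (iii) with $\phi$ in place of $\mathbf 1_B$. The functions $\E|\rho_n-\rho|^r$ are bounded in $L^{2/r}$, so indicators follow by approximation.

\step{Step 3: reducing the overlap.} For admissible $\mu_1,\dots,\mu_k$ with paths $\rho_i$, put
$$M=\max_i\rho_i,\qquad\Psi=\sum_{i<j}\int_S\psi(\rho_i,\rho_j),\qquad\psi(a,b)=\min(a^{r-1}b,\,ab^{r-1}).$$
By H\"older's inequality, $\Psi$ is uniformly continuous on bounded subsets of $(L^r)^k$. We claim that for every $\eps>0$ there are admissible $\tilde\mu_i$ with the same marginals as $\mu_i$ and
\begin{equation}\label{reduce}
\tilde\Psi\le\tfrac14\Psi+\eps,\qquad\sum_i\|\tilde\rho_i-\rho_i\|_r^r\le C_r\Psi+\eps,\qquad\|(M-\tilde M)_+\|_r\le\eps .
\end{equation}
Define $\Lambda$ by $6\Lambda^{r-2}=1/4$. Partition $S$ into sets $S_i$ with $\rho_i=M$ on $S_i$, and put $K_i^*=\Lambda M\mathbf 1_{S\setminus S_i}$. Apply Step~2 independently to the $\mu_i$, with continuous $K_i>0$. For $i\ne j$,
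$$\E\big[\rho_{i,n}^{r-1}\rho_{j,n}\big]\le(\E\rho_{i,n})^{r-1}\,\Prob(\rho_{i,n}>0)^{2-r}\,\E\rho_{j,n}.$$
So (i) and (ii) give, for $B\subset S\setminus S_i$,
$$\limsup_n\E\int_B\psi(\rho_{i,n},\rho_{j,n})\le\int_B\rho_i^{r-1}\rho_j\min(1,\rho_i/K_i)^{2-r}.$$
Let $K_i\to K_i^*$ a.e.\ and in $L^2_{\rm loc}(\bar S)$. The right side tends to $\int_B\rho_i\rho_j(\Lambda M)^{r-2}\le\Lambda^{r-2}\int_B\psi(\rho_i,\rho_j)$. On $S_i$ we exchange the roles of $i$ and $j$. Also, $\sum_i\int\rho_i(K_i^*)^{r-1}\le\Lambda^{r-1}\Psi$. Finally, on $S_i$ we have $K_i^*=0$ and $(M-M_n)_+\le|\rho_{i,n}-\rho_i|$. Therefore, using (iii), for any $\delta>0$, suitable $K_i$ and all large $n$,
\begin{gather*}
\E\Psi_n\le\Lambda^{r-2}\Psi+\delta,\qquad\E\|(M-M_n)_+\|_r^r\le\delta,\\
\E\sum\nolimits_i\|\rho_{i,n}-\rho_i\|_r^r\le10\Lambda^{r-1}\Psi+\delta .
\end{gather*}
Consider these three random variables, $\sum_i\|\rho_{i,n}\|_2^2$, and the total $L^1$ error of the marginals. By Markov's inequality, for each $n$ we can fix an outcome in which all five are at most six times their means.

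It remains to restore the marginals. Let $a,b$ be those of $\mu_i$, and $a^{(n)},b^{(n)}$ those of $\mu_{i,n}$. Multiply $\mu_{i,n}$ by $\min(1,a/a^{(n)})(x_0)\cdot\min(1,b/b^{(n)})(x_1)$. The path of the removed part tends to $0$ in $L^1$ and is bounded in $L^2$, so it tends to $0$ in $L^r$. The missing marginals $0\le a'\le a$ and $0\le b'\le b$ have a common mass $m'\to0$. If $m'>0$, add $a'\otimes b'/m'$. By Young's inequality, its path has $L^2$ norm at most $\sqrt2\max(\|a'\|_2,\|b'\|_2)\to0$. This proves \eqref{reduce}.

\step{Step 4: iteration.} At stage $k$ we have admissible $\mu_i^k\in c_i\Pi(a_i,b_i)$, $i\le k$, with $c_i>0$, $\mu_k^k=c_k\,a_k\otimes b_k$ and $\Psi\le2^{-k}$. We start with $c_1=1$. Let $M_k$ be the maximum of the paths $\rho^k_i$, and choose $\eta_k>0$ with $|\{0<M_k<\eta_k\}|\le2^{-k}$. Apply \eqref{reduce} with $\eps=2^{-k-3}\min(1,\eta_1,\dots,\eta_k)$. Then adjoin $c_{k+1}a_{k+1}\otimes b_{k+1}$, with $c_{k+1}$ so small that $\Psi\le2^{-k-1}$ and the new path has $L^r$ norm at most $2^{-k}$.

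The vectors $(\rho_i^k)_i$, extended by zeros, converge in $L^r(S;\ell^r)$ to some $(\rho_i)_i$, and $\rho_i\rho_j=0$ a.e.\ for $i\ne j$. A weak limit point $\pi_i$ of $\mu_i^k/c_i$ belongs to $\Pi(a_i,b_i)$ and has path $\rho_i/c_i$. For $M_\infty=\sup_i\rho_i$ we have $\|(M_k-M_\infty)_+\|_r\le2^{-k}\eta_k$, so $|\{M_k>0=M_\infty\}|\le2^{1-k}$. Since $M_k\ge c_kp^{a_k\otimes b_k}$, the Borel--Cantelli lemma gives the last assertion.
\end{proof}

Take $a_1=a_2$ and $b_1\ne b_2$. The plans $\frac13\pi_1+\frac23\pi_2$ and $\frac23\pi_1+\frac13\pi_2$ have the same source, the same bounded field, and paths in $L^r$ that agree within a factor of $2$. Their targets differ. So the exponent $2$ in Theorem~\ref{t-line}(b) cannot be lowered. Using the whole sequence gives much more.

\begin{theorem}[On a Universal FM Field]\label{t-universal}
There is a Borel function $u$ on $(0,1)\times\R$ with the following property. For every $D\ge1$ and all $p_0,p_1$ on $\R^D$ with lower semicontinuous densities, there is $\pi\in\Pi(p_0,p_1)$ with an absolutely continuous path and
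$$v^\pi_t(x)=\big(u(t,x^1),\dots,u(t,x^D)\big)\quad\text{for a.e. }(t,x)\in\{p^\pi>0\}.$$
Such plans are weakly dense in $\Pi(p_0,p_1)$. If both densities are everywhere positive, one can require in addition that $p^\pi>0$ a.e.\ on $S$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t-disjoint} to all pairs of uniform laws on intervals with rational endpoints. Because of the intervals $[-m,m]$, $m\ge1$, the sets $E_i$ partition the strip up to a null set. Put $u=v^{\pi_i}$ on $E_i$. Call a plan \emph{good} if it has an absolutely continuous path and the required field. Countable mixtures of good plans are good, since the condition is linear in $J^\pi$. The coordinatewise products $\pi_{i_1}\otimes\dots\otimes\pi_{i_D}$ are good. They connect all pairs of uniform laws on rational boxes, and the sets where their paths are positive partition $S$ up to a null set.

A lower semicontinuous density $p$ is the increasing limit of the functions $\sum_Q(\inf_Qp)\mathbf 1_Q$, where $Q$ runs over the half-open dyadic cubes of one generation. Hence it is a countable mixture of uniform laws on rational boxes. Decomposing $p_0,p_1$ in this way and multiplying the weights gives a good plan. If $p>0$, enumerate the closed rational boxes $B_n$, choose $0<c_n<\min_{B_n}p$, and write $p=\sum_n2^{-n}[(p-c_n\mathbf 1_{B_n})+c_n\mathbf 1_{B_n}]$. Each $p-c_n\mathbf 1_{B_n}$ is lower semicontinuous, so every box can be given positive weight. Then $p^\pi>0$ a.e.

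Finally, any $\pi^*\in\Pi(p_0,p_1)$ is a weak limit of mixtures $\sum\pi^*(Q\times Q')\pi_{Q,Q'}$. Here $Q,Q'$ are the open cubes of a fine grid, and $\pi_{Q,Q'}$ is a good plan between the normalized restrictions $p_0|_Q$ and $p_1|_{Q'}$. In the positive case, mix in a small multiple of a good plan with positive path.
\end{proof}

For a Gaussian source and any positive continuous target, we obtain a teacher whose field is defined Lebesgue-a.e., and for which \emph{every} continuous density is the output of a student with zero loss \eqref{loss}. Here the fields agree at a.e.\ time. They cannot in general agree at $t=0$, since $v_0^\pi$ fixes the mean of $p_1$.

We turn to the multivariate analogue of Theorem~\ref{t-line}(a). For square-integrable plans it holds without any smoothness. The reason is that velocity averaging~\cite{glps} provides half a derivative, which is exactly what the commutator argument of~\cite{cet} needs here.

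\begin{theorem}[On Uniqueness of the Path for Square-Integrable Plans]\label{t-L2}
Let $\nu$ be a probability measure on $\R^D$ whose projections onto lines have uniformly bounded densities. Let $\pi,\pi'$ have the same source and densities $f,f'$ with respect to $dx_0\,\nu(dx_1)$, with
$$\iint(f^2+f'^2)(1+|x_1|)^3\,dx_0\,\nu(dx_1)<\infty .$$
Suppose that $p^\pi$ is essentially bounded away from zero on each compact subset of $S$. If \eqref{loss} vanishes, then $p^\pi_t=p^{\pi'}_t$ for all $t\in[0,1]$.
\end{theorem}

\begin{proof}
Use the variables $s=t/(1-t)$ and $z=x_0+sx_1=\gamma_t/(1-t)$. Put
$$A(s,z)=\int(1,y)\,f(z-sy,y)\,\nu(dy),\qquad(s,z)\in\R^{1+D},$$
and define $A'$ likewise. These fields are divergence free in $(s,z)$. Their first components $q,q'$ are the densities of $z$.

Let $g$ be a component of $(1,y)f(x,y)$, and $\hat g(\xi,y)$ its Fourier transform in $x$. The corresponding component of $\hat A(s,\xi)$ equals $\int e^{-is\tau}h(\tau,\xi)\,d\tau$, where $h=\omega_\xi(\tau)\,\E_\nu[\hat g(\xi,y)\mid\xi\cdot y=\tau]$ and $\omega_\xi\le C/|\xi|$ is the density of $\xi\cdot y$. Jensen's inequality gives
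$$\int(|\xi|+|\tau|)|h|^2\,d\tau\le C\int(1+|y|)|\hat g(\xi,y)|^2\,\nu(dy).$$
The right side is integrable in $\xi$. By Plancherel's theorem and dominated convergence, $\|A(\cdot+a)-A\|^2_{L^2(\R^{1+D})}=o(|a|)$ as $a\to0$. The same holds for $A'$.

On $\{s>0\}$ put $B=A+A'$ and $w=(q-q')/(q+q')\in[-1,1]$. Since $\E_\pi[x_1\mid\gamma_t=x]=x+(1-t)v^\pi_t(x)$, equality of the fields gives $wB=A-A'$. Hence $\Div B=\Div(wB)=0$. By the lower bound on $q$, the function $w$ satisfies the above translation estimate locally. Mollify in $(s,z)$ with a kernel $\eta_\eps$ supported in the $\eps$-ball. The commutator
\begin{align*}
R_\eps&=(wB)_\eps-w_\eps B_\eps\\
&=\frac12\iint\eta_\eps(a)\eta_\eps(b)\big(w(\cdot-a)-w(\cdot-b)\big)\big(B(\cdot-a)-B(\cdot-b)\big)\,da\,db
\end{align*}
is $o(\eps)$ in $L^1_{\rm loc}$. We have $\Div(w_\eps^2B_\eps)=-2w_\eps\Div R_\eps$ and $|\nabla w_\eps|\le C/\eps$. Testing and letting $\eps\to0$ gives $\Div(w^2B)=0$.

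As $B(s,\cdot)$ is bounded in $L^1$, the integral $\int w^2(q+q')\,dz$ is a.e.\ constant in $s>0$. It is at most $\|q(s,\cdot)-q'(s,\cdot)\|_1$, which tends to $0$ as $s\to0$ by continuity of translations. Thus $w=0$, and weak continuity in $t$ finishes the proof.
\end{proof}

The integrability condition holds for all plans with bounded Lebesgue densities and exponential moments: take $\nu\propto(1+|y|)^{-D-1}dy$. It also allows some singular targets, such as the uniform law on a sphere for $D\ge3$. On the line, the mere existence of a density was enough. This is no longer so in higher dimensions, even next to the independent plan and even if the fields agree at every time.

\begin{theorem}[On Non-Uniqueness of the Target near the Independent Plan]\label{t-density}
Let $D\ge4$ and $0<\alpha<1$. Let $p_0,p_1,p_1'$ be positive bounded continuous densities on $\R^D$, where $p_1,p_1'$ have the same mean and coincide outside a compact set. There are $\pi\in\Pi(p_0,p_1)$ and $\pi'\in\Pi(p_0,p_1')$ with positive densities on $\R^{2D}$ such that
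$$\pi\ge(1-\alpha)\,p_0\otimes p_1\qquad\text{and}\qquad v^\pi_t=v^{\pi'}_t\ \text{ a.e., for every }t\in[0,1].$$
\end{theorem}

\begin{proof}
The two plans imitate each other in turn. A plan can ``switch off'' part of its lines at prescribed times by concentrating them on a small set, in the spirit of Falconer's sets with prescribed projections~\cite{falconer}. The other plan then corrects its velocity on that set, using lines of very small total mass. For concentration in iterative constructions for the continuity equation, compare~\cite{ms}.

For a function $g(t,\gamma)$, which may depend on time, put
$$J^g(t,x)=(p^g,j^g)=\int(1,w)\,g\big(t,(x-tw,\,x+(1-t)w)\big)\,dw,$$
$v^g=j^g/p^g$, and $R_v(g)=j^g-p^gv$. Let $\mathcal F$ consist of the positive functions in $p_0\otimes p_1+C_c(\R^{2D})$. For $f\in\mathcal F$, the function $J^f$ is continuous on $\bar S$: integrate in $x_1$ for $t\le\frac12$, and in $x_0$ for $t\ge\frac12$. Write $f\sim\tilde f$ if $J^f=J^{\tilde f}$ at $t=0,1$. In particular, such functions have the same marginals. A \emph{mask} for $f$ is a function $k\in C_c([0,1]\times\R^{2D})$ with $0\le k<f$ that vanishes at $t=0,1$. We put $\bar k=\max_tk(t,\cdot)$.

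For $1\le d\le D$, let $\hat x_d$ be $x$ without its $d$-th coordinate. A \emph{cover} of $H\subset\bar S$ is a family $0\le G^d\in C_c(\R^{2(D-1)})$ with $p^{G^d}(t,\hat x_d)\ge1$ for all $(t,x)\in H$ and all $d$. Its \emph{size} is the maximum of the functions $p^{G^d}$ at $t=0,1$. Covers can be added to cover unions. A sequence $H_n$ is \emph{thin} if it has covers with sizes tending to $0$ and supports in a fixed compact set. Then $|H_n|\to0$.

For continuous fields on $\bar S$, write $v_n\Rightarrow v$ if the differences $v_n-v$ are uniformly bounded, vanish at $t=0,1$ and outside a fixed compact set, and $\sup_{\bar S\setminus H_n}|v_n-v|\to0$ for a thin sequence $H_n$. A function denoted by $o_c(1)$ tends to $0$ uniformly and is supported in a fixed compact set.

\step{Step 1: two corrections.} Choose $\phi_0,\dots,\phi_D\in C_c(\R^D)$ dual to the functions $1,y^1,\dots,y^D$, and put $Tg=\phi_0\int g+\sum_d\phi_d\int y^dg$. On $C_c(\R^{2D})$ define $P=(I-T)\otimes(I-T)$. The moments of $g$ of order at most one in either variable are given by $J^g$ at $t=0,1$. Hence, for $g$ supported in a given ball,
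\begin{equation}\label{ends}
J^{Pg}=0\ \text{ at }t=0,1,\qquad\|Pg-g\|_\infty\le C\max_{t=0,1}\|J^g(t,\cdot)\|_\infty,
\end{equation}
where $C$ and a compact set containing $\supp Pg$ depend only on the ball.

Next, fix $L$ and $Q=[0,1]\times\{|x|\le L\}$. Let $v,R$ be continuous fields with $|v|\le L$ on $Q$ and $\supp R\subset Q$. Let $0\le G^d\in C_c(\R^{2(D-1)})$ be supported in the ball of radius $3L$, with $|R(t,x)|<p^{G^d}(t,\hat x_d)$ on $Q$. Put $s=1+8L\sqrt D$. Fix $0\le\beta^\pm\in C_c(\R^2)$ with velocities within $L$ of $\pm s$ and paths at least $1$ on $[0,1]\times[-L,L]$. Let $G^{\pm d}=G^d\otimes\beta^\pm$, with $\beta^\pm$ in the $d$-th coordinate. We claim that there is a continuous $k(t,\gamma)$ with
\begin{equation}\label{steer}
R_v(k)=R,\qquad0\le k\le\Gamma:=\sum\nolimits_{\pm,d}G^{\pm d},
\end{equation}
which vanishes at those times at which $R$ does. Indeed, on $Q$ the vectors $z^{\pm d}=v^{G^{\pm d}}-v$ lie within $8L$ of $\pm se_d$. So the map $y\mapsto\sum_{\pm,d}(y^d)_\pm z^{\pm d}$ is $sy$ plus an $(s-1)$-Lipschitz map. By the contraction principle it takes the value $R(t,x)$ at a unique $y(t,x)$, which is continuous and satisfies $|y|\le|R|$. Extend $y$ by zero and take
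$$k(t,\gamma)=\sum\nolimits_{\pm,d}\frac{(y^d)_\pm}{p^{G^{\pm d}}}(t,\gamma_t)\,G^{\pm d}(\gamma).$$
In particular, taking multiples of a fixed function for $G^d$, we see that
\begin{equation}\label{small}
\text{if }R=o_c(1),\text{ then }R=R_v(k)\text{ with }0\le k=o_c(1).
\end{equation}
Here $v$ may vary within a locally uniformly bounded family.

\step{Step 2: switching lines off.} We claim: \emph{if $k$ is a mask for $f\in\mathcal F$, there are $f_m\in\mathcal F$ with $f_m\sim f$, $f_m\ge(1-o(1))(f-\bar k)$ and $v^{f_m}\Rightarrow v^{f-k}$.}

It suffices to find, for each $\eps\in(0,1)$, a function $0\le g\in C_c(\R^{2D})$ and a set $H\subset S$ with a cover of size at most $\eps$, such that
\begin{equation}\label{goal}
|J^g-J^{\bar k-k}|\le C\eps\quad\text{on }\bar S\setminus H .
\end{equation}
Here $C$ and the supports of $g$ and of the cover must be bounded independently of $\eps$. Indeed, take $\eps=1/m$ and $f_m=f+P(g_m-\bar k)$. As $H$ avoids $t=0,1$, \eqref{ends} gives $f_m\sim f$ and $f_m=(f-\bar k+o_c(1))+g_m$. This yields the lower bound, and the uniform convergence of the fields outside the sets $H$. The fields are locally uniformly bounded, because $v^{f_m}$ is a convex combination of the velocities of the two summands.

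\step{(a) Elementary covers.} Let $t_*\in[\tau,1-\tau]$, $0<\kappa\le1$ and $\sigma>0$. Let $\ell_i$ be finitely many lines in $\R$ that are $c\sigma$-separated at $t=0$ and at $t=1$. Put
$$B=\{(t,x):|t-t_*|\le\kappa,\ \min\nolimits_i|x-\ell_i(t)|\le\kappa\sigma\}.$$
Take a continuous $\chi$ with $\mathbf 1_{[-2,2]}\le\chi\le\mathbf 1_{[-3,3]}$. The path of
$$\sum_i\frac1\sigma\,\chi\Big(\frac{\gamma_{t_*}-\ell_i(t_*)}{\kappa\sigma}\Big)\chi\Big(\frac{\dot\gamma-\dot\ell_i}{\sigma}\Big)$$
is at least $1$ on $B$. At $t=0,1$, the path of the $i$-th term is at most $6\kappa/\tau$ and is supported within $6\sigma$ of $\ell_i(t)$. Call $\{(t,x):(t,x^d)\in B_d\text{ for all }d\}$, with each $B_d$ of this form, a \emph{$\kappa$-set}. Taking products, we see that a $\kappa$-set has a cover of size at most $C(c,\tau)\kappa^{D-1}$, supported within $O(\sigma)$ of the lines involved.

\step{(b) Choosing the switching times.} Let $\supp\bar k\subset\{|\gamma|\le L\}$. Choose $\tau=1/(2q+3)$, $q\in\mathbb N$, such that each $k(\cdot,\gamma)$ oscillates by less than $\eps$ on intervals of length $3\tau$. For $\sigma\le1$, the set
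$$H^0=\{(t,x):\tau\le t\le1-\tau,\ |x|\le L+1,\ \dist(x,\sigma\Z^D)\le\kappa\sigma\}$$
lies in a union of $O(1/\kappa)$ $\kappa$-sets with $c=1$. Fix $\kappa$ so that it has a cover of size at most $\eps/2$ for every $\sigma$. All switching will take place inside $H^0$.

Let $W$ be a compact set of velocities with rationally independent coordinates that fills $\{|w|\le2L\}$ up to measure $\eps$. By Kronecker's theorem and compactness, we can fix $\sigma$ so small that every line with velocity in $W$ comes closer than $\kappa\sigma/2$ to $\sigma\Z^D$ during each time interval of length $\tau$.

Let $\Omega$ be the compact set of pairs $(\gamma,y)$ with $\gamma\in\supp\bar k$, $\dot\gamma\in W$ and $\eps\le y\le\max\bar k$. Given such a pair, choose a time of close approach in each interval $[2l\tau,(2l+1)\tau]$, $1\le l\le q$, and remove small open neighborhoods of these times from $[0,1]$. Let $I$ be the union of the remaining intervals on which $k(\cdot,\gamma)\ge y$ throughout, and $V$ the union of the others. Then $0,1\in V$ and $I\subset[2\tau,1-2\tau]$. For all $(\gamma,y)$ near the given pair,
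\begin{gather*}
k(t,\gamma)<y+\eps\ \text{ for }t\in V,\qquad k(t,\gamma)>y-\eps\ \text{ for }t\in I,\\
t\in[\tau,1-\tau]\ \text{ and }\ \dist(\gamma_t,\sigma\Z^D)<\kappa\sigma/2\quad\text{for }t\notin V\cup I .
\end{gather*}
Take finitely many continuous $\zeta_A\ge0$ supported in such neighborhoods, with time sets $V_A,I_A$, so that $\sum_A\zeta_A\le1$ with equality on $\Omega$. Put $k_A(\gamma)=\int_0^{\bar k(\gamma)}\zeta_A(\gamma,y)\,dy$.

Let $(t,x)\notin H^0$. If $t\notin V_A\cup I_A$, then $|\gamma_t-x|\ge\kappa\sigma/2$ on $\supp k_A$. If $\gamma\in\supp\bar k$, $\gamma_t=x$ and $\dot\gamma\in W$, then $\sum_{A:t\in V_A}\zeta_A(\gamma,y)$ equals $1$ for $k(t,\gamma)+\eps\le y\le\bar k(\gamma)$ and $0$ for $y\le k(t,\gamma)-\eps$. Hence
\begin{equation}\label{split}
\Big|\sum\nolimits_{A:\,t\in V_A}J^{k_A}-J^{\bar k-k}\Big|\le C\eps\quad\text{outside }H^0 .
\end{equation}

\step{(c) Replacing the pieces.} We replace each $k_A$ by a continuous $g_A\ge0$ such that
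\begin{itemize}
\item $g_A$ is supported within $\kappa\sigma/4$ of $\supp k_A$;
\item $|J^{g_A}-J^{k_A}|$ is uniformly as small as we wish on $V_A\times\R^D$;
\item $H_A=\{(t,x):t\in I_A,\ p^{g_A}(t,x)>0\}$ has a cover of arbitrarily small size, supported in a ball that depends only on $L$.
\end{itemize}
Then \eqref{split} gives \eqref{goal} for $g=\sum_Ag_A$ and $H=H^0\cup\bigcup_AH_A$.

Write $V=V_A$ and $I=I_A$. If $I=\emptyset$ or $k_A=0$, take $g_A=k_A$. Otherwise let $\delta=\min(\tau,\frac12\dist(V,I))$. For large $n$, let $t_1<\dots<t_M$ be the points of $\frac1n\Z$ within $\delta$ of $I$, so that $M\le n$. Put $\lambda_i=2^{-i}e^{-t_i/\delta}$ and
$$Z_t=\sum_{i=1}^M(t-t_i)\lambda_i\xi_i+2^{-M}\big((1-t)U_0+tU_1\big).$$
Here the $\xi_i$ are uniform bits, $U_0,U_1$ have a fixed smooth density supported in $[0,1]$, and all are independent. Note that $|Z_t|\le2$.

For $t\in V$ we have $\lambda_{i+1}|t-t_{i+1}|\le\frac12\lambda_i|t-t_i|$. So the $2^i$ values of the $i$-th partial sum are separated by at least $\lambda_i|t-t_i|\ge\delta e^{-1/\delta}2^{-i}$. In particular, the density of $Z_t$ is bounded uniformly in $n$ and $t\in V$. For $t\in I$, choose $i$ with $|t-t_i|\le1/n$. At least $\delta n-2$ points follow $t_i$ with spacing $1/n$. So for large $n$, $Z_t$ lies within $4\cdot2^{-i}/n$ of its $i$-th partial sum.

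Let $b$ be the density of the random line in $\R^D$ whose coordinates are independent copies of $hZ$. Fix $h>0$, independently of $n$, so small that the support condition below holds and $k_A*b$ is uniformly as close to $k_A$ as required. Draw $N=\lceil n^{3/2}\rceil$ independent lines $\gamma^l$ with density $k_A/\|k_A\|_1$, and put
$$g_A=\frac{\|k_A\|_1}N\sum_{l=1}^Nb(\cdot-\gamma^l).$$
This function is supported within $\kappa\sigma/4$ of $\supp k_A$, and $\E g_A=k_A*b$.

For $t\in V$, the vector $J^{g_A}(t,x)$ is an average of $N$ independent vectors bounded uniformly in $n$. By Hoeffding's inequality, any fixed deviation from its mean has probability at most $Ce^{-cN}$. Both $J^{g_A}$ and its mean are $C^n$-Lipschitz and have a fixed compact support. Since $N/n\to\infty$, a union bound over a net with $e^{O(n)}$ points gives the second property for some outcome.

Finally, $H_A$ lies in a union of at most $Nn$ $\frac1n$-sets, one for each $l$ and $i$. Their lines are the shifted and scaled $i$-th partial sums, and their scale is $4h2^{-i}$. The separation required in (a) holds because $0,1\in V$. So $H_A$ has a cover of size
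$$C\,Nn\cdot n^{1-D}=O(n^{7/2-D}),$$
which tends to $0$ since $D\ge4$. Step~2 is complete.

\step{Step 3: imitation.} We claim: \emph{if $f\in\mathcal F$, $v_n\Rightarrow v^f$ and $0<\theta<1$, then for each large $n$ there are $f_m\in\mathcal F$ with $f_m\sim f$, $f_m\ge(1-\theta)f$ and $v^{f_m}\Rightarrow v_n$ as $m\to\infty$.}

We have $|R_{v_n}(f)|=p^f|v^f-v_n|\le C\mathbf 1_{H_n}+o_c(1)$ for a thin sequence $H_n$. Apply \eqref{steer} with $L$ independent of $n$, taking for $G^d$ a constant multiple of the cover of $H_n$ plus a vanishing multiple of a fixed function. We obtain $0\le k_n\le\Gamma_n$ with $R_{v_n}(f+k_n)=0$. The $\Gamma_n$ are supported in a fixed compact set, and their marginals tend to $0$ uniformly. By \eqref{ends},
$$\hat f:=f+P\Gamma_n=f+\Gamma_n+o_c(1),\qquad\hat f\sim f .$$
Choose continuous $\omega_n:[0,1]\to[0,1]$ that vanish at $0$ and $1$, and equal $1$ so close to these points that $(1-\omega_n)p^{\Gamma_n}=o_c(1)$. For $k^0=\omega_n(\Gamma_n-k_n)$ we get
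$$\hat f-k^0=f+k_n+(1-\omega_n)(\Gamma_n-k_n)+o_c(1),$$
so $R_{v_n}(\hat f-k^0)=o_c(1)$. At $t=0,1$ this error equals $R_{v_n}(f)=0$. By \eqref{small}, it equals $R_{v_n}(k^1)$ for some $0\le k^1=o_c(1)$ that vanishes at $t=0,1$. Put $k=k^0+k^1$. Then $v^{\hat f-k}=v_n$, and $\hat f-\bar k\ge f-o_c(1)\ge(1-\theta/2)f$ for large $n$. Thus $k$ is a mask for $\hat f$, and Step~2 proves the claim.

\step{Step 4: the starting point.} Let $f=p_0\otimes p_1$ and $v=v^f$. For a wide cutoff $\zeta_0$, the function $\phi=\zeta_0p_0+T((1-\zeta_0)p_0)\in C_c$ has the mass and mean of $p_0$, and $0\le\phi\le(1+\eta)p_0$ with $\eta$ as small as we wish. Hence
$$f'=f+\phi\otimes(p_1'-p_1)$$
satisfies $f'\ge cf$ for some $c\in(0,1)$. It lies in $\mathcal F\cap\Pi(p_0,p_1')$. As $p_1,p_1'$ have the same mean, and so do $p_0,\phi$, we have $v^{f'}=v$ at $t=0,1$.

Let $\lambda:\R^D\to[c,1]$ be continuous, equal to $1$ outside a compact set, and equal to $c$ at all points $\gamma_t$ with $\gamma\in\supp(f'-f)$. Take cutoffs $\omega(t)$, vanishing at $t=0,1$, and $\zeta\in C_c(\R^{2D})$, equal to $1$ on a large ball. Put $k^0=\omega\zeta\,(f'-\lambda(\gamma_t)f)$. Then $k^0\ge0$, $f'-k^0\ge cf$, and
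$$R_v(f'-k^0)=(1-\omega)R_v(f')+\omega(1-\lambda)R_v((1-\zeta)f).$$
This vanishes at $t=0,1$ and is $o_c(1)$ as $\omega,\zeta\uparrow1$. For the last term we use that $p_0,p_1$ are bounded and have first moments. Adding the correction \eqref{small} to $k^0$ gives a mask $k$ for $f'$ with $v^{f'-k}=v$. By Step~2, there are $f'_m\sim f'$ in $\mathcal F$ with $v^{f'_m}\Rightarrow v^f$.

\step{Step 5: iteration.} Put $F_0=f$ and $\theta_i=2^{-i-1}\alpha$. Suppose we have $F_i$ and a sequence of candidates in $\mathcal F$ whose fields converge to $v^{F_i}$ in the sense of $\Rightarrow$. For $i=0$ these are the $f'_m$. Choose a candidate $F_{i+1}$ so far along the sequence that Step~3 applies with $\theta_i$ and
$$\big|\{|v^{F_{i+1}}-v^{F_i}|>2^{-i}\}\big|\le2^{-i}.$$
Step~3 supplies the next candidates. Thus $F_{i+2}\sim F_i$ and $F_{i+2}\ge(1-\theta_i)F_i$. Since $F_{i+2}$ and $F_i$ have the same marginals,
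$$\int(1+|x_0|+|x_1|)\,|F_{i+2}-F_i|=2\int(1+|x_0|+|x_1|)\,(F_i-F_{i+2})_+\le C\theta_i .$$
So the even and odd terms converge in this norm to densities of plans $\pi\in\Pi(p_0,p_1)$ and $\pi'\in\Pi(p_0,p_1')$, with $\pi\ge(1-\alpha)F_0$ and $\pi'\ge(1-\alpha)F_1$. The corresponding $J^{F_i}$ converge in $L^1(S)$ and the limiting paths are positive. Hence the fields converge locally in measure, and $v^\pi=v^{\pi'}$ a.e.\ on $S$. For a plan with a density, $t\mapsto J^\pi(t,\cdot)$ is continuous in $L^1(\R^D)$, by approximation with functions in $C_c$. Therefore the identity $p^\pi j^{\pi'}=p^{\pi'}j^\pi$ extends to every $t\in[0,1]$.
\end{proof}

Equality of the means is necessary here, since the fields agree at $t=0$. The allowed $p_1'$ are nevertheless dense in total variation among all densities, because a small distant bump corrects the mean. Thus, with a Gaussian source, re-pairing an arbitrarily small fraction of the independent training pairs gives a teacher that is matched exactly by a student with a nearly arbitrary prescribed output.

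\vspace{1mm}
\noindent\textbf{Conclusion.} The source and the exact FM field do not determine the target, so a zero distillation loss certifies the student's output only under additional assumptions. The fields in our examples are necessarily rough. The assumptions, however, need not involve smoothness: Theorems~\ref{t-line} and~\ref{t-L2} use only integrability and positivity. We do not know whether plans with densities can give non-uniqueness for $D=2,3$, or whether the exponent $2$ in Theorem~\ref{t-L2} can be replaced by a smaller one greater than $1$.

\end{document}
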